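\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Validation of Matching, Node by Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short proof of the probably approximately correct (PAC) bounds of Le et al.\ on the precision and recall of a matching algorithm trained on its own validation data. Once unmatched nodes are given a score of zero, each bound follows by averaging a one-line inequality about a single node. The samples, constants, and failure probabilities are unchanged. The same proof tightens the precision bound and lets us remove a range assumption that the original proof needs.
\end{abstract}}

\maketitle

\section{Introduction}
\IEEEPARstart{M}{atching} algorithms decide which profiles in two social networks belong to one person, or which records in a database describe one entity. Checking a match by hand is expensive, so each verified match should ideally serve both to train an algorithm and to measure its accuracy. See \cite{korula} for an example of a network matching algorithm, \cite{barnes} for performance bounds in entity resolution, and \cite{cohen} for learning with precision and recall losses.

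A classifier trained on all labeled data can be validated by comparison with one trained on part of the data: their error rates differ by at most their rate of disagreement, which can be measured without labels. Bax and Le \cite{wag} call this strategy withhold and gap, and trace it to work on nearest neighbor rules \cite{devroye}. See \cite{madani} and \cite{kaariainen} for related uses of disagreement on unlabeled data.

Le, Bax, Barbieri, Garcia Soriano, Mehta, and Li \cite{le} brought the strategy to matching. Their main result is a pair of bounds, for recall and for precision (Theorems 2 and 3 in their paper and in this one). Precision is the harder case, because the two algorithms may match different nodes and may return different numbers of matches at a node. Their proof splits a difference of sums into three parts, according to which algorithms match a node. It then expands one part into fractions with unequal denominators, estimates the pieces separately, and recombines them. We know of no other proof in the literature.

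This paper shows that the splitting and the algebra with fractions can both be dropped. Score an unmatched node as zero. Changing the matches at a node then costs at most one, simply because scores lie in $[0,1]$. Averaging over \emph{all} nodes gives the precision bound. The principle of treating each disagreement as a total loss is the withhold-and-gap principle, and \cite{le} states it informally. Our contribution is to notice that it applies directly to precision if it is used before dividing by the number of matched nodes. The recall proof in \cite{le} is already short, and ours is the same argument in this form.

Section \ref{sec:means} states the sampling bounds in terms of which the results are expressed. Section \ref{sec:holdout} treats holdout algorithms, and Section \ref{sec:complete} proves the main result. Section \ref{sec:extensions} removes the range assumption and finds the smallest valid penalty for disagreement. Section \ref{sec:numbers} measures the improvement, and Section \ref{sec:discussion} closes with a question. No result of \cite{le} is used in the proofs.

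\section{Bounds for Population Means} \label{sec:means}
Throughout, a \emph{uniform sample} is a nonempty sample of fixed size, drawn uniformly without replacement, and $0<\delta<1$. Consider a population $X$ of size $n$, a fixed function $f:X\to[a,b]$ with mean $\mu(f)$, and a uniform sample $S$ of size $s$. As in \cite{le}, the symbols $p^+$ and $p^-$ stand for any procedures that satisfy
\begin{equation} \label{eq:pac}
\begin{aligned}
\Pr\{\mu(f)>p^+(X,S,f,a,b,\delta)\}&\leq\delta,\\
\Pr\{\mu(f)<p^-(X,S,f,a,b,\delta)\}&\leq\delta.
\end{aligned}
\end{equation}

All our functions are nonnegative, so we replace a negative $p^-$ by zero, and we set $p^-=0$ for an empty sample. A precision or recall bound with a zero denominator makes no claim. (Some such conventions are needed for the statements in \cite{le} to be true; see the appendix.)

Sections \ref{sec:holdout} and \ref{sec:complete} use only the definition (\ref{eq:pac}). For later sections, we record the three procedures considered in \cite{le}. Write
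\[
\hat\mu=\frac1s\sum_{x\in S}f(x),\qquad
\hat\sigma^2=\frac{1}{2s^2}\sum_{x,x'\in S}\bigl(f(x)-f(x')\bigr)^2 .
\]

\subsection{Hoeffding's Inequality}
By \cite{hoeffding}, condition (\ref{eq:pac}) holds for
\[
p^\pm=\hat\mu\pm(b-a)\sqrt{\frac{\ln(1/\delta)}{2s}}.
\]

\subsection{Empirical Bernstein-Serfling Inequality}
By \cite[Section 4]{bardenet}, it holds for
\[
p^\pm=\hat\mu\pm\left(\hat\sigma\sqrt{\frac{2\rho\ln(5/\delta)}{s}}+\frac{\kappa(b-a)\ln(5/\delta)}{s}\right).
\]
Here $\kappa=7/3+3/\sqrt2$, and $\rho$ is $1-(s-1)/n$ if $s\leq n/2$ and $(1-s/n)(1+1/s)$ otherwise.

\subsection{Direct Computation}
For $f$ with values in $\{0,1\}$, one can invert exact tails, as in \cite{langford}. Let $K_m$ count the ones in a size-$s$ uniform sample from $m$ ones and $n-m$ zeros. With $\hat\mu$ held at its observed value, take
\begin{align*}
p^+&=\max\{m/n:\Pr\{K_m\leq s\hat\mu\}\geq\delta\},\\
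p^-&=\min\{m/n:\Pr\{K_m\geq s\hat\mu\}\geq\delta\}.
\end{align*}
Each bound can fail only if the observed count lies in a tail of probability less than $\delta$, so (\ref{eq:pac}) holds.

\section{Validation for Holdout Algorithms} \label{sec:holdout}
Let $X$ be a finite set of nodes. Each $x\in X$ has a fixed finite set $T(x)$ of true matches, which we learn for the nodes in a uniform sample $S_X$ of $X$. A \emph{holdout algorithm} $H$ is chosen independently of $S_X$ and proposes a finite set of matches $H(x)$ for each $x$. Its precision and recall at $x$ are
\[
p_H(x)=\frac{|H(x)\cap T(x)|}{|H(x)|},\qquad
r_H(x)=\frac{|H(x)\cap T(x)|}{|T(x)|}.
\]
We score $0/0$ as zero, so both functions map all of $X$ into $[0,1]$. They vanish outside
\[
X_H=\{x:H(x)\neq\emptyset\}\quad\text{and}\quad X'=\{x:T(x)\neq\emptyset\},
\]
respectively. Holdout precision $P_H$ is the mean of $p_H$ over $X_H$, and holdout recall $R_H$ is the mean of $r_H$ over $X'$. (A mean over an empty set is zero.) The added zeros do not enter these means, so $P_H$ and $R_H$ are the quantities defined in \cite{le}.

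\begin{theorem}[Holdout Precision and Recall] \label{thm:holdout}
Let
\begin{align*}
\ell_P&=p^-(X_H,S_X\cap X_H,p_H,0,1,\delta),\\
\ell_R&=p^-(X',S_X\cap X',r_H,0,1,\delta).
\end{align*}
Each of $P_H\geq\ell_P$ and $R_H\geq\ell_R$ holds with probability at least $1-\delta$.
\end{theorem}

\begin{IEEEproof}
Condition on $H$, and let $A$ be $X_H$ or $X'$. Every $k$-element subset of $A$ equals $S_X\cap A$ for the same number of samples $S_X$. So, given $|S_X\cap A|=k\geq1$, the intersection is a uniform sample of $A$, and (\ref{eq:pac}) applies. For $k=0$ the bound is zero and cannot fail. Average over $k$ and $H$.
\end{IEEEproof}

\section{Validation for Complete Algorithms} \label{sec:complete}
A \emph{complete algorithm} $C$ may depend in any way on $S_X$ and its verified matches. Define $p$, $r$, $X_C$, $P$, and $R$ by putting $C$ in place of $H$ in the definitions of $p_H$, $r_H$, $X_H$, $P_H$, and $R_H$. Let $S'_X$ be a second uniform sample of $X$, independent of $(S_X,H,C)$. Its true matches are not needed.

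The disagreement penalties in \cite{le} are
\begin{align*}
d_r(x)={}&\one_{\{H(x)-C(x)\neq\emptyset\}},\\
d_p(x)={}&\one_{X_C\cap X_H}(x)\,\one_{\{C(x)\neq H(x)\}}\\
&\times\left(1+\frac{|H(x)-C(x)|}{|C(x)|}\right)+\one_{X_H-X_C}(x).
\end{align*}
We also use the indicator
\[
e(x)=\one_{\{H(x)\neq\emptyset\text{ and }H(x)\neq C(x)\}}.
\]
All that matters about $d_p$ is that it is zero where $e=0$ and at least one where $e=1$.

Two points apply to the statements below.
\begin{enumerate}
\item Given $H$ and $C$, the sample $S'_X$ is still uniform. So (\ref{eq:pac}) holds for $S'_X$ and any function determined by $H$ and $C$, conditionally and hence unconditionally.
\item The term $p^+(X,S'_X,d_p,0,3,\delta)$ presupposes $d_p\leq3$, as does the proof in \cite{le}. Section \ref{sec:range} removes this assumption for all three procedures of Section \ref{sec:means}. The bound that uses $e$ never needs it.
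\end{enumerate}

\begin{theorem}[Complete Recall] \label{thm:recall}
Let
\begin{align*}
u_r&=p^+(X,S'_X,d_r,0,1,\delta),\\
\ell_T&=p^-(X,S_X,\one_{X'},0,1,\delta).
\end{align*}
With probability at least $1-3\delta$,
\[
R\geq\ell_R-\frac{u_r}{\ell_T}.
\]
\end{theorem}

\begin{IEEEproof}
At every node, $r_H(x)\leq r(x)+d_r(x)$, since either $d_r(x)=1$ or $H(x)\subseteq C(x)$. Average over $X$:
\[
\frac{|X'|}{|X|}(R_H-R)\leq\mu(d_r).
\]
By Theorem \ref{thm:holdout} and (\ref{eq:pac}), each of $\ell_R\leq R_H$, $\ell_T\leq|X'|/|X|$, and $\mu(d_r)\leq u_r$ fails with probability at most $\delta$. If none fails and $\ell_T>0$, then $\ell_R-R\leq u_r/\ell_T$, because $\mu(d_r)\geq0$.
\end{IEEEproof}

In the next theorem, the choice $(d_p,3)$ gives exactly the bound of \cite{le}.

\begin{theorem}[Complete Precision] \label{thm:precision}
Let $(d,b)$ be $(d_p,3)$ or $(e,1)$, and let
\begin{align*}
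\ell_H&=p^-(X,S'_X,\one_{X_H},0,1,\delta),\\
u_C&=p^+(X,S'_X,\one_{X_C},0,1,\delta),\\
u_d&=p^+(X,S'_X,d,0,b,\delta).
\end{align*}
With probability at least $1-4\delta$,
\[
P\geq\frac{\ell_H\,\ell_P-u_d}{u_C}.
\]
\end{theorem}

\begin{IEEEproof}
At every node,
\begin{equation} \label{eq:node}
p_H(x)\leq p(x)+d(x).
\end{equation}
Indeed, if $H(x)$ is $\emptyset$ or $C(x)$, then $p_H(x)$ is $0$ or $p(x)$, and otherwise $p_H(x)\leq1\leq d(x)$. Average over $X$:
\[
\frac{|X_H|}{|X|}\,P_H\leq\frac{|X_C|}{|X|}\,P+\mu(d).
\]
By Theorem \ref{thm:holdout} and (\ref{eq:pac}), each of
\[
\ell_H\leq\frac{|X_H|}{|X|},\quad \ell_P\leq P_H,\quad \frac{|X_C|}{|X|}\leq u_C,\quad \mu(d)\leq u_d
\]
fails with probability at most $\delta$. If none fails, then $\ell_H\ell_P\leq u_CP+u_d$, because $\ell_H$, $\ell_P$, and $P$ are nonnegative.
\end{IEEEproof}

\section{Extensions} \label{sec:extensions}
The main result is now proved. This section uses the freedom to choose $d$ in (\ref{eq:node}) to go beyond it in two ways.

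\subsection{Removing the Range Assumption} \label{sec:range}
The proof in \cite{le} asserts that $d_p\leq3$. This holds if $H$ returns at most two matches per node, but it can fail otherwise: disjoint sets with $|H(x)|=3$ and $|C(x)|=1$ give $d_p(x)=4$. Then (\ref{eq:pac}) says nothing about $p^+(X,S'_X,d_p,0,3,\delta)$. The formulas of Section \ref{sec:means} can still be evaluated, and the resulting precision bound is still correct.

\begin{theorem}[Unrestricted Match Sets] \label{thm:range}
For each of the three formulas for $p^+$ in Section \ref{sec:means}, and for every sample,
\[
p^+(X,S'_X,e,0,1,\delta)\leq p^+(X,S'_X,d_p,0,3,\delta).
\]
So with these formulas, the $(e,1)$ bound of Theorem \ref{thm:precision} implies the $(d_p,3)$ bound, however large $d_p$ is.
\end{theorem}

\begin{IEEEproof}
Since $e=\min(d_p,1)$, we have $e\leq d_p$ and $|e(x)-e(x')|\leq|d_p(x)-d_p(x')|$. So passing from $(d_p,3)$ to $(e,1)$ increases none of $\hat\mu$, $\hat\sigma$, and $b-a$. Each formula is a nondecreasing function of these three numbers.
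\end{IEEEproof}

\subsection{The Smallest Penalty}
Define $d^*(x)=0$ outside $X_H$, and on $X_H$ define
\[
d^*(x)=1-\frac{|H(x)\cap C(x)|}{\max(|H(x)|,|C(x)|)}.
\]
When both sets are nonempty, this is the total variation distance between the uniform distributions on them. The next theorem is then the standard description of that distance as the largest difference in the probability of an event.

\begin{theorem}[Smallest Penalty]
Given $H(x)$ and $C(x)$, the maximum of $p_H(x)-p(x)$ over all sets $T(x)$ is $d^*(x)$.
\end{theorem}

\begin{IEEEproof}
Omit the argument $x$. If $H=\emptyset$, then $p_H-p\leq0$, with equality for $T=\emptyset$. Otherwise let $I=H\cap C$ and $m=\max(|H|,|C|)$. Adding $1-p_H\geq|I-T|/m$ and $p\geq|I\cap T|/m$ gives $p_H-p\leq1-|I|/m$. Equality holds for $T=H-C$ if $m=|H|$, and for $T=H$ if $m=|C|$.
\end{IEEEproof}

Thus $d^*$ is the smallest penalty that guarantees (\ref{eq:node}) without knowledge of the true matches, and the proof of Theorem \ref{thm:precision} also works for $(d^*,1)$. If both algorithms return at most one match per node, then $d^*=e$.

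\section{Numerical Results} \label{sec:numbers}
We compare the two cases of Theorem \ref{thm:precision} at the parameter values used in \cite{le}: $|S'_X|=100{,}000$, $\delta=0.05/4$, two thirds of the sampled nodes matched, and a sample mean of $0.003$ for $d_p$. The Hoeffding margin for a function with unit range is
\[
\epsilon=\sqrt{\frac{\ln 80}{200{,}000}}\approx0.00468.
\]
With $(d_p,3)$, the amount subtracted for disagreement is
\[
\frac{u_d}{u_C}=\frac{0.003+3\epsilon}{2/3+\epsilon}\approx0.0254.
\]
With $(e,1)$, it is at most $(0.003+\epsilon)/(2/3+\epsilon)\approx0.0114$. So the certified precision rises by about 1.4 percentage points or more, for any number of verified matches.

\section{Discussion} \label{sec:discussion}
The precision bound of \cite{le} is the average of inequality (\ref{eq:node}), with four population means replaced by confidence bounds. The proof never uses the formula for single-node precision. It applies equally to any score in $[0,1]$ that is determined by a node's proposed and true matches and is averaged over the matched nodes, such as Jaccard similarity or the $F_1$ score.

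Three of the four means are estimated from the same sample $S'_X$, and $\one_{X_H}$ and $\one_{X_C}$ nearly coincide when the algorithms rarely disagree. The union bound ignores this. A natural question is how much a joint confidence bound for these means would gain.

\section*{Appendix}

\subsection*{The Sign Conventions of Section \ref{sec:means}}
Suppose negative values of $p^-$ are kept. If $\ell_T>0$, the recall bound is no larger than the one we proved. If at most one of $\ell_H$ and $\ell_P$ is negative, the same is true of the precision bound. So Theorems \ref{thm:recall} and \ref{thm:precision} cover these cases as well.

In the remaining cases, the untruncated bounds can be undefined or false. Let $X$ be a single node, and let $T$, $H$, and $C$ all give it the same single match, so that $P=R=1$. Use Hoeffding bounds, with margin $\epsilon=\sqrt{\ln(1/\delta)/2}$. At $\epsilon=3/2$, the untruncated recall bound is
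\[
1-\epsilon-\frac{\epsilon}{1-\epsilon}=\frac52.
\]
At $\epsilon=7$, the untruncated precision bound with $(d_p,3)$ is
\[
\frac{(1-\epsilon)^2-3\epsilon}{1+\epsilon}=\frac{15}{8}.
\]
Both fail with probability one, although $4\delta<1$ in each case.

\end{document}
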